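# Automatic Parallelization of Evolution Strategies with Polynomial Speed-up on Smooth Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speculative parallelization reproduces the run of an evolutionary algorithm exactly, with a speed-up logarithmic in the number of processors. We show that the smoothness of the fitness function determines how much more is possible. Consider a non-elitist Gaussian evolution strategy in dimension $N$, with fixed population size and slowly adapted step-size and covariance matrix. Suppose that, at the scale of $N$ step-sizes around the starting point, the fitness has a unit gradient and $s\ge2$ bounded derivatives. Then $N^{s-1}$ processors, using only comparisons, reproduce $\Theta(N)$ generations exactly, and with high probability the speed-up is $N^{1-1/s}$ up to logarithmic factors. For every integer $s\ge 2$ this exponent is optimal in the worst case, even for simulators which read fitness values and have any polynomial number of processors.

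## 1 Introduction

An evolution strategy (ES) can use extra processors by enlarging its population, but this changes the algorithm. Teytaud and Teytaud [1] proposed instead to keep the algorithm and to evaluate all its possible futures in advance. The futures multiply at each generation, so the speed-up is logarithmic. In this paper we predict which future will occur, and we determine how far ahead this can be done on smooth functions in high dimension. As in [1], the cost is the number of parallel rounds of fitness evaluations.

Section 2 reviews the known bounds. Section 3 gives the new automatic parallelization and its assumptions. Section 4 shows that its exponent is optimal for non-elitist strategies. Section 5 checks the slow-adaptation assumption for classical rules, and Section 6 concludes. The two theorems are proved in the appendices.

## 2 Known bounds for exact parallelization

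Consider an algorithm which evaluates $\lambda$ points per generation and whose selection step has $K$ possible outcomes. Theorem 1 of [1] states that $\lambda'=\lambda(K^D-1)/(K-1)$ processors simulate it with speed-up $D$, on every function. In fixed dimension this matches the logarithmic upper bounds of Fournier and Teytaud [2] on the convergence ratio. Those bounds leave room for a factor $N$, however: on the sphere they allow a convergence ratio $O(\log\lambda')$, whereas an ES with a fixed population has ratio $O(1/N)$.

The same tree construction is called prefetching in the literature on Markov chains [3], where approximate models have been used to guide it [4]. The closest earlier result is due to Grazzi and Zanella [5]. They simulate the random walk Metropolis algorithm exactly by Picard iteration, with speed-up about $\sqrt N$, and identify $\sqrt N$ as the bottleneck of that method. Zoltowski et al. [6] use derivatives to linearize a chain around a guessed trajectory. Pozza and Zanella [7] obtain polynomial speed-ups by changing the sampler, so they do not reproduce a given run.

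| | Algorithm | Assumption on the function | Information | Speed-up |
|---|---|---|---|---|
| [1] | any | none | selection | $\log\lambda'/\log K$ |
| [5] | Metropolis | bounded, strongly Lipschitz Hessian | values | $N^{1/2}$ |
| Theorem 1 | non-elitist, slowly adapting ES | $s$-regular | comparisons | at least $N^{1-1/s}$ |
| Theorem 2 | $(1,2)$-ES | $s$-regular, worst case | values | at most $N^{1-1/s}$ |

**Table 1.** Speed-ups of exact simulation. The last three rows assume a large enough polynomial $\lambda'$ and omit logarithmic factors. The terms are defined in Section 3.

Our construction borrows prediction followed by verification from [4], its first step from [5], and the expansion around a guessed trajectory from Newton-type methods such as [6]. Finding a gradient direction from comparisons is also known [8, 9]. The proof of Theorem 2 uses a layered hard instance, in the tradition of Nemirovski [10], and a hybrid argument in the style of [11].

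## 3 Automatic parallelization by prediction

The random seed is a family of independent standard Gaussian vectors $z_{t,i}\in\mathbb R^N$, with $t\ge0$ and $1\le i\le\lambda$. An ES minimizing $f$ starts from a point $m_0$ and an invertible matrix $S_0$, and iterates

$$
\begin{aligned}
y_{t,i}&=m_t+S_tz_{t,i},\quad i\in I&&\text{(generation)}\\
g_t&=\text{ranking of }(f(y_{t,i}))_{i\in I}&&\text{(selection)}\\
m_{t+1}&=m_t+S_t\,\xi_t(g_t),\quad \xi_t(g)=\textstyle\sum_{i=1}^\lambda w_i(g)z_{t,i}&&\text{(recombination)}\\
S_{t+1}&=\text{a function of the mutations and rankings so far}&&\text{(adaptation)}
\end{aligned}
$$

where:

- the weights $w_i(g)\in[-1,1]$ are fixed functions of the ranking, and ties are broken by index;
- $I=\{1,\dots,\lambda\}$ in the *non-elitist* case, which includes the $(1,\lambda)$-ES, the $(\mu/\mu,\lambda)$-ES and weighted recombination;
- $I=\{0,\dots,\lambda\}$ with $z_{t,0}=0$ in the *elitist* case, which includes the $(1+\lambda)$-ES.

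All maps are measurable. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for operator norms. Fix $B\ge2$.

- The ES is **slowly adapting** if $\|S_t^{-1}S_{t+1}-\mathrm{Id}\|\le B/N$ for all $t$.
- The problem is **$s$-regular** if, for some strictly increasing $\varphi$, the function $G(x)=\varphi(f(m_0+NS_0x))$ is $C^s$ on the ball $|x|\le1/B$, with $|\nabla G(0)|=1$ and $\|D^kG\|\le B$ on this ball for $2\le k\le s$.

Convexity is not required. On the sphere function with $S_0=\sigma\,\mathrm{Id}$, regularity holds for every $s$ when the normalized step-size $N\sigma/|m_0-x^*|$ is at most $B$.

A *$\lambda'$-simulator* knows the ES and the seed, and evaluates at most $\lambda'$ points per round. It is *comparison-based* if it only sees their ranking. It has simulated $T$ generations once it has evaluated the true individuals $y_{t,i}$, $t<T$, and determined $g_0,\dots,g_{T-1}$. Its speed-up is $T$ divided by the number of rounds used. Unlike in [1], the progress may vary from round to round.

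**Theorem 1 (Automatic parallelization with polynomial speed-up).** *Fix $\lambda$, $B$ and an integer $s\ge2$. For every small enough $c_0>0$ there is a constant $C$ such that the following holds for all large $N$, with $T=\lfloor c_0N\rfloor$. For every $\lambda'\ge2(\lambda+1)$, every ES as above has a comparison-based $\lambda'$-simulator with these properties.*

1. *For every function and every seed, it reproduces the run exactly, at least as fast as the construction of [1] on half of the processors.*
2. *Suppose that the ES is slowly adapting and that the problem is $s$-regular, or $(s+1)$-regular in the elitist case. Then, with probability at least $1-1/N$, its speed-up on the first $T$ generations is at least $D/(\log N)^C$, where*

   *(a) $D=N^{1-1/s}$ if $\lambda'\ge N^{s-1}$;*

   *(b) $D=\min\{\lambda',\ \sqrt N\,\lambda'^{\,1/(2s-2)},\ N^{1-1/s}\}$ for any $\lambda'$, if only the step-size is adapted, that is, if $S_t$ is always a positive multiple of $S_0$.*

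**Remark.** With polynomially many processors, the speed-up of [1] is $O(\log N)$. Here it is a power of $N$, and the exponent tends to $1$ as the smoothness grows. For longer runs, the simulator is restarted every $T$ generations. Part 2 then applies to each stretch that begins in a regular state.

The proof is in Appendix A. In outline, Picard iteration produces a draft of the next $W$ generations which is within about $\delta=W/N$ of the true run, in the coordinates of $G$. Taylor expansions around the draft then predict each ranking with error probability about $\delta^{s-1}$. All $W$ predictions are likely to be correct while $W\delta^{s-1}$ is small, that is, up to $W\approx N^{1-1/s}$.

## 4 No simulator reaches a better exponent

Consider the $(1,2)$-ES with $m_0=e_1$, the first basis vector, and $S_t=\mathrm{Id}/N$.

**Theorem 2 (Tightness).** *Fix an integer $s\ge2$ and $0<c_0\le1/400$, and let $T=\lfloor c_0N\rfloor$. There is a constant $C$ such that the following holds for all large $N$. For every $\lambda'$ and every $\lambda'$-simulator, even a randomized one which reads exact fitness values, there is a function*

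$$f(x)=\tfrac12|x|^2+h(x),\qquad \sup_x\|D^kh(x)\|\le\tfrac1{10}\quad(0\le k\le s),$$

*on which, with probability at least $9/10$, no individual of the generations $T/2\le t<T$ is evaluated during the first $\lfloor N^{1/s}/(C\log^4(N\lambda'))\rfloor$ rounds.*

These functions are strongly convex, and they are $s$-regular with $B=2$. The speed-up on them is $O(N^{1-1/s}\log^4(N\lambda'))$. Since a speed-up never exceeds $\lambda'$, we obtain the following.

**Corollary.** *Let $\lambda'$ be polynomially bounded in $N$, and consider the worst case over non-elitist, slowly adapting strategies of bounded population size and $s$-regular problems. Up to logarithmic factors, the best speed-up on $T$ generations is $N^{1-1/s}$ whenever $\lambda'\ge N^{s-1}$. If only the step-size is adapted and $s\in\{2,3\}$, it is $\min\{\lambda',N^{1-1/s}\}$ for all $\lambda'\ge 2(\lambda+1)$.*

Theorem 2 is proved in Appendix B. A small smooth perturbation, hidden in successive layers, decides a few nearly tied selections. The ES amplifies each such decision, so the simulator does not know where to probe the later layers.

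## 5 Real world algorithms

Slow adaptation is only needed along the true run. Indeed, freeze the adaptation rule just before its first violation of the bound. On runs without a violation this does not alter the simulator's progress, because the drafts of Appendix A do not use the rule and the predictions follow the true run until their first error. Part 2 of Theorem 1 therefore holds with the probability of a violation added to $1/N$.

**One-fifth rule.** If $\log\sigma_t$ changes by $(\text{success rate}-1/5)/d$, with a damping $d$ of order $N$, the ES is slowly adapting. Constant damping is not covered.

**Cumulative step-size adaptation.** Here $\log\sigma_t$ changes by $(c_\sigma/d_\sigma)(|p_{t+1}|/\chi_N-1)$, with $c_\sigma=O(1/N)$, $d_\sigma\ge1$ and $\chi_N\sim\sqrt N$. Starting from $p_0=0$, the path $p_t$ is a sum of the vectors $\xi_u(g_u)$ with coefficients $O(N^{-1/2})$. By Lemma 2 below, with high probability $|p_t|=O(\sqrt N)$ for all $t\le T$. The changes are then $O(1/N)$.

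**CMA-ES.** Here $S_t=\sigma_tC_t^{1/2}$. Take $C_0=\mathrm{Id}$, zero initial paths, and the usual learning rates: $O(1/N)$ for the paths and $O(1/N^2)$ for the covariance. While $\|C_t-\mathrm{Id}\|\le1/2$, the paths and mutations have length $O(\sqrt N)$ with high probability, so $\|C_{t+1}-C_t\|=O(1/N)$. For small $c_0$ this persists for $T$ generations. The matrix square root is Lipschitz in this region, so case (a) applies.

## 6 Conclusion

For non-elitist, slowly adapting Gaussian strategies on $s$-regular problems, the logarithmic speed-up of [1] can be raised to $N^{1-1/s}$, up to logarithmic factors, with polynomially many processors. Comparisons suffice, and fitness values would not improve the exponent.

Exactness holds for every seed, but the new speed-up is probabilistic and asymptotic in $N$, with $\lambda$ fixed. We do not prove that a given adaptation rule keeps the state regular forever. We also leave open the optimal exponent in the elitist case and the least number of processors needed when $s\ge4$.

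## Appendix A. Proof of Theorem 1

In both appendices $N$ is large, and $c,C$ are positive constants which may change from line to line. We use the following standard facts [12, 13].

- **(G1)** A $b$-Lipschitz function of a standard Gaussian vector has variance at most $b^2$. It deviates from its mean by more than $bu$ with probability at most $2e^{-u^2/2}$.
- **(G2)** For $n\le N$, the singular values of an $N\times n$ standard Gaussian matrix are within $\sqrt n+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$.
- **(G3)** If each of $n$ successive events has conditional probability at most $p$ given the past, then at most $2np+u$ of them occur, except with probability $e^{-u}$.

In this appendix $L=\log N$, and "whp" means with probability $1-O(N^{-5})$. We intersect at most $O(N^2)$ such events at a time. Let $\mathcal F_t$ be generated by the mutations of the generations before $t$.

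Work in the coordinates of $G$, with $G(0)=0$. Then $m_0=0$ and $S_t=A_t/N$, with $A_0=\mathrm{Id}$. For small $c_0$ and $t\le2T$, slow adaptation gives

$$\|A_t-\mathrm{Id}\|\le1/5,\qquad\|A_{t+1}-A_t\|\le2B/N.\tag{1}$$

A *stage* is a batch of pairs or populations to be ranked. A stage of size $n$ takes $O(1+n/\lambda')$ rounds on half of the processors.

### A.1 Three lemmas

**Lemma 1 (Values from comparisons).** *There is a constant $r>0$ such that $O(L)$ stages of size $O(N)$ find a unit vector $\omega$ with the following properties. On $|x|\le r$, the equation $G(x)=G(H(x)\omega)$ defines a strictly increasing transform $H$ of $G$, with $|\nabla H-\omega|\le1/4$. Its derivatives are bounded by $C$ up to the order of regularity. For any fixed $k$, one can compute $H(x)$ within $N^{-k}$ by $O(L)$ successive comparisons.*

*Proof.* Let $\gamma=\nabla G(0)$. For $|x|\le1/N$ we have $|G(x)-\langle\gamma,x\rangle|\le B/(2N^2)$. A tournament finds $v\in\{\pm e_i\}$ maximizing $G(v/N)$. Then

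$$\rho:=\langle\gamma,v\rangle\ge\max_i|\gamma_i|-B/N\ge1/(2\sqrt N),$$

so $u\mapsto G(uv/N)$ is increasing on $[-1,1]$.

For all $i$ in parallel, bisection finds $\tau_i$ within $1/N$ of the solution of $G(uv/N)=G(e_i/N)$, or within $1/N$ of $-1$ if $G(e_i/N)<G(-v/N)$. In both cases $|\gamma_i-\rho\tau_i|\le(B+1)/N$. Hence $\omega=\tau/|\tau|$ satisfies $|\omega-\gamma|\le2(B+1)/\sqrt N$.

The function $\psi(u)=G(u\omega)$ has $|\psi'-1|\le1/20$ for $|u|\le1/(25B)$. For small $r$, the chain rule gives the stated bounds for $H=\psi^{-1}\circ G$. Bisection along this segment computes $H(x)$. ∎

**Lemma 2 (Sums of steps).** *Let $Q_u$ be $\mathcal F_u$-measurable matrices with $\|Q_u\|\le b$, and let $\hat g_u$ be $\mathcal F_{u+1}$-measurable rankings. Then whp $|\sum_{u<t}Q_u\xi_u(\hat g_u)|\le Cb\sqrt{tN}$ for all $t\le N$.*

*Proof.* For a unit vector $x$ we have $|\langle x,Q_u\xi_u(\hat g_u)\rangle|\le\sum_i|\langle Q_u^\top x,z_{u,i}\rangle|$. Given $\mathcal F_u$, this inner product therefore has mean at most $\lambda b$ and is sub-Gaussian with constant $Cb$. By the exponential martingale bound, its sum over $u<t$ exceeds $\lambda bt+Cb\sqrt{tN}$ with probability at most $e^{-3N}$. Take a union bound over $t$ and over a $1/2$-net of the sphere with at most $5^N$ points. ∎

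In particular, for small $c_0$, whp $|m_t|\le r/2$ for all $t\le T$.

The *margins* of a population $(y_i)$ are the numbers $N(H(y_i)-H(y_j))$, $i\ne j$. Its *gap* is their least absolute value.

**Lemma 3 (One generation).** *Fix $x,a$ of norm at most $3r/4$, and matrices $A,\hat A$ within $1/5$ of $\mathrm{Id}$. For fresh mutations $(z_i)_{i\in I}$, let $y_i=x+Az_i/N$ and $\hat y_i=a+\hat Az_i/N$. Put $d=|x-a|+\|A-\hat A\|$.*

*(a) The gap of $(y_i)$ is at most $\eta$ with probability at most $C\eta+e^{-cN}$.*

*(b) Let $1\le k\le s-1$, and let $P_i$ be the Taylor polynomial of $H$ of degree $k-1$ at $\hat y_i$. Whp the numbers $N(P_i(y_i)-P_j(y_j))$ differ from the margins of $(y_i)$ by at most $C\sqrt L\,d^k$.*

*Proof.* Except with probability $e^{-cN}$, all $|z_i|\le2\sqrt N$. All the points involved then lie in the ball of radius $r$.

(a) For $i\ge1$, the derivative of $NH(y_i)$ with respect to $z_i$ in the direction $\omega$ is $\langle\nabla H,A\omega\rangle\ge1/2$. Condition on everything except $\langle z_i,\omega\rangle$. A given margin involving $i$ lies in $[-\eta,\eta]$ only on an interval of length at most $4\eta$. Sum over the pairs.

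(b) Put $q=x-a+(A-\hat A)z/N$. Then $N(H(y_i)-P_i(y_i))=\Psi(z_i)$, where

$$\Psi(z)=N\int_0^1\frac{(1-\tau)^{k-1}}{(k-1)!}\,D^kH\big(a+\hat Az/N+\tau q\big)[q,\dots,q]\,d\tau .$$

On $|z|\le2\sqrt N$ we have $|q|\le d$. A derivative in $z$ either falls on $D^kH$ and yields a factor $O(1/N)$, or replaces one $q$ by a vector of norm at most $d/N$. Thus $\Psi$ is $Cd^k$-Lipschitz on this ball. Extend it to $\mathbb R^N$ with the same constant. By (G1), whp $|\Psi(z_i)-\Psi(z_j)|\le C\sqrt L\,d^k$ for $i,j\ge1$.

In the elitist case, the extra derivative gives $\|D^2\Psi\|\le Cd^k/N$ in the same way. Hence $|\Psi(z_i)-\Psi(0)|\le|\langle\nabla\Psi(0),z_i\rangle|+Cd^k$, which obeys the same bound whp. ∎

### A.2 The simulator

Set

$$\delta=\max\{D/N,\,N^{-1/2}\},\qquad W=\lfloor\delta N/L^s\rfloor,\qquad M=\delta^2N,\qquad J=\lceil\log_2L\rceil .$$

Then $M\ge1$ and $\delta^s\le1/N$. After finding $\omega$, the simulator works in phases. A phase starts from a known true state. Within a phase we count time from its start, so this state is now written $(m_0,A_0)$.

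1. **Drafts.** Put $a^0_t=m_0$. For $j=0,\dots,J$, rank in one stage the populations $(a^j_t+A_0z_{t,i}/N)_i$ for $t<W$. Call the rankings $g^j_t$, and set
$$a^{j+1}_t=m_0+\frac{A_0}N\sum_{u<t}\xi_u(g^j_u).$$
Write $a_t=a^{J+1}_t$.

2. **Doubtful generations.** Measure $H$ within $N^{-4}$ on the populations of draft $J$. Let $U$ be the set of times whose measured gap is at most $L^2\delta$, truncated to its first $\lfloor L^3M\rfloor$ elements.

3. **Local models.** In case (a), let $V_t=\mathbb R^N$. In case (b), let $V_t$ be spanned by the $z_{u,i}$ with $u\in U$, $u<t$, and by the vectors $a_t-a_u$ with $u<t$ a multiple of $\lceil1/\delta\rceil$. For $t\in U$ and $i\in I$, estimate the Taylor polynomial $P_{t,i}$ of $H$ of degree $s-2$ at $a_t+A_0z_{t,i}/N$, along the subspace $V_t+\mathbb Rz_{t,i}$.

4. **Prediction.** Run the ES for $W$ generations without evaluating $f$. For $t\notin U$, use the ranking $g^J_t$. For $t\in U$, if the current state is $(m,A)$, let $x$ be the orthogonal projection of $m$ on $a_t+V_t$, and rank the estimates of $P_{t,i}(x+Az_{t,i}/N)$.

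5. **Verification.** Rank all the predicted populations in one stage. Keep the generations up to and including the first wrong prediction, whose ranking is replaced by the correct one.

By induction on $t$, every population kept is a true one, whatever steps 1–4 return. Running the construction of [1] separately on the other half of the processors proves part 1.

**Implementation of step 3.** In orthonormal coordinates on a subspace of dimension $n$, interpolate on the points $h\nu$, where $\nu\in\mathbb N^n$, $\sum_l\nu_l\le s-2$ and $h=N^{-s-2}$. Measure $H$ there within $h^{s-1}$. The data then differ from the Taylor polynomial by $O(h^{s-1})$.

Newton's forward-difference formula has at most $(n+1)^{s-2}$ terms. Each coefficient has error $O(h^{s-1})$, and each basis polynomial $\prod_l\binom{x_l/h}{\nu_l}$ is $O(h^{2-s})$ on the unit ball. The estimate is therefore accurate to $O(N^{-4})$ on that ball.

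**Cost.** A phase has $O(L)$ stages. In case (a) their size is $O(WN^{s-2})=O(\lambda')$. In case (b), $\dim V_t=O(L^3M)$, so their size is $O(W+(L^3M)^{s-1})$, and the definition of $D$ gives $M^{s-1}\le\lambda'$. In both cases a phase takes at most $L^C(1+W/\lambda')$ rounds.

### A.3 Most phases succeed

**Lemma 4.** *Given the past, a phase started before generation $T$ with $|m_0|\le r/2$ keeps $W$ generations with probability at least $1/2$.*

*Proof.* The objects $m_t,A_t,a^j_t,V_t$ are $\mathcal F_t$-measurable. We may thus apply Lemma 3 conditionally on $\mathcal F_t$ whenever the means involved have norm at most $3r/4$. By Lemma 2, whp all the true and draft means stay within $C\sqrt\delta=o(1)$ of $m_0$. By (1), $\|A_t-A_0\|\le C\delta$.

*The drafts approach the run.* Let $k_j$ be the number of $t<W$ with $g^j_t\ne g_t$. We have

$$m_t-a^{j+1}_t=\frac{A_0}N\sum_{u<t}\big(\xi_u(g_u)-\xi_u(g^j_u)\big)+\frac1N\sum_{u<t}(A_u-A_0)\xi_u(g_u).$$

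By (G2), whp the matrix of the mutations of the phase has norm at most $2\sqrt N$. The first sum involves at most $\lambda k_j$ of its columns, with coefficients bounded by $2$. Lemma 2 bounds the second sum. Hence

$$|m_t-a^{j+1}_t|\le C\sqrt{k_j/N}+C\delta.\tag{2}$$

We claim that $|m_t-a^j_t|\le\delta_j:=(C_1L\delta)^{1-2^{-j}}$ for all $t<W$, where $C_1$ is a large constant. This holds for $j=0$. Suppose it holds for $j$, and note that $\delta_j\ge\delta$.

By Lemma 3(b) with $k=1$, whp the true margins and those of draft $j$ differ by at most $C\sqrt L\,\delta_j$. A wrong ranking therefore requires a true gap at most this deterministic threshold. Lemma 3(a) and (G3) give, whp,

$$k_j\le C(\sqrt L\,\delta_jW+L)\le CL\delta_j\delta N.$$

By (2), $|m_t-a^{j+1}_t|\le C\sqrt{L\delta\delta_j}$, with $C$ independent of $j$ and $C_1$. For large $C_1$ this is at most $\sqrt{C_1L\delta\delta_j}=\delta_{j+1}$, which proves the claim. As $2^{-J}\le1/L$, both $\delta_J$ and $\delta_{J+1}$ are $O(L\delta)$.

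*All errors of draft $J$ lie in $U$.* Its margins are within $O(L^{3/2}\delta)$ of the true ones. A measured gap above $L^2\delta$ thus implies $g^J_t=g_t$. A measured gap at most $L^2\delta$ implies a true gap at most $2L^2\delta$. By Lemma 3(a) and (G3), whp this occurs $O(L^2M)$ times, so the truncation of $U$ removes nothing.

*The projection loses little.* Let $x_t$ be the projection of $m_t$ on $a_t+V_t$. We claim that

$$|m_t-x_t|\le C/(\delta N).\tag{3}$$

This is trivial in case (a). In case (b), write $A_u=\kappa_u\mathrm{Id}$. Then

$$N(m_t-a_t)=\sum_{u<t}\kappa_u\big(\xi_u(g_u)-\xi_u(g^J_u)\big)+\sum_{u<t}(\kappa_u-\kappa_0)\xi_u(g^J_u).$$

The first sum lies in $V_t$, since its nonzero terms have $u\in U$. The second lies in $V_t$ once each $\kappa_u$ is replaced by $\kappa_{\bar u}$, where $\bar u$ is the last multiple of $\lceil1/\delta\rceil$ not exceeding $u$. By (1), $|\kappa_u-\kappa_{\bar u}|\le C/(\delta N)$. Lemma 2 now gives (3) whp.

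*The predictions are correct.* Apply Lemma 3(b) twice. First use $k=1$ between $(m_t,A_t)$ and $(x_t,A_t)$. Then use $k=s-1$ between $(x_t,A_t)$ and $(a_t,A_0)$, for which $d=O(L\delta)$. Whp, for each $t\in U$, the margins predicted from the true state have error at most

$$C\sqrt L\Big(\frac1{\delta N}+(L\delta)^{s-1}\Big)+O(N^{-3})\le\frac{CL^{s-1/2}}{\delta N}.$$

A first wrong prediction is made from the true state, so it requires a true gap at most this bound. By Lemma 3(a), such a gap occurs in the phase with probability at most $CWL^{s-1/2}/(\delta N)+o(1)=o(1)$. ∎

Whether the first wrong prediction occurs at time $t$ is $\mathcal F_{t+1}$-measurable. Phases therefore end at stopping times, and Lemma 4 applies to each in turn.

Recall that whp the true mean stays in the ball of radius $r/2$ until generation $T$. By the Chernoff bound, $4\lceil T/W\rceil$ phases then suffice, except with probability $e^{-cT/W}$, and $T/W\ge cN^{1/s}$. Including the cost of Lemma 1, the number of rounds is at most $L^C(T/W+T/\lambda')$. Since $W\ge D/(2L^s)$ and $\lambda'\ge D$, part 2 follows. ∎

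## Appendix B. Proof of Theorem 2

Let $\Lambda=N\lambda'$, and now let $L=\lceil C_0\log\Lambda\rceil$. The large constant $C_0$ is chosen last, and the constants $c,C$ in the proof do not depend on it. "Very likely" means with probability at least $1-e^{-cL}$. Set

$$\ell=N^{-1/s},\qquad\rho=\ell L^3,\qquad\varepsilon=N^{-3/2}/L,\qquad R=\Big\lfloor\frac{c_0}{6\rho(L+2)}\Big\rfloor .$$

It suffices to prove the statement for $R$ rounds. We may assume $R\ge1$, so that $\ell L^4\le1$.

### B.1 The random function

The *depth* of a point $x$ is $1-x_1$. Slab $j$ consists of the depths in $[(j-1)\rho,j\rho)$. Group the first $R(L+2)$ slabs into $R$ blocks of $L+2$ consecutive slabs. A point is *beyond block $q$* if its depth is at least $q(L+2)\rho$.

Define the square-summable sequences

$$\Phi_x=\big(e^{-|x|^2/(2\ell^2)}(x/\ell)^\nu/\sqrt{\nu!}\big)_{\nu\in\mathbb N^N},\qquad\text{so that}\quad\langle\Phi_x,\Phi_y\rangle=e^{-|x-y|^2/(2\ell^2)}.$$

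Give each slab a Gaussian field $\Gamma_j(x)=\langle\gamma_j,\Phi_x\rangle$, where the $\gamma_j$ are independent sequences of independent standard Gaussians.

Fix smooth functions $\chi,\chi_0$ with values in $[0,1]$. The function $\chi$ is supported in $(0,1)$ and equals $1$ on $[1/4,3/4]$. The function $\chi_0$ equals $1$ on $[0,1/4]$ and vanishes on $[1,\infty)$. Put

$$h(x)=\varepsilon\,\chi_0(|x-e_1|^2)\sum_{j=1}^{R(L+2)}\chi\Big(\frac{1-x_1}\rho-j+1\Big)\Gamma_j(x).$$

For $k\le s$, consider the Gaussian process $\ell^kD^k\Gamma_j(x)[v,\dots,v]$ on $|x-e_1|\le1$, $|v|=1$. The field $\Gamma_j(\ell\,\cdot)$ has the standard Gaussian law as spectral measure. Hence this process has variance at most $C$, and its increments have $L^2$ norm at most $C(|x-x'|/\ell+|v-v'|)$. Its covering numbers at radius $u$ are thus at most $(C\sqrt N/u)^{2N}$.

By Dudley's entropy bound and Gaussian concentration of suprema [12], its absolute value is everywhere at most $C\sqrt{N\log N}$, except with probability $e^{-N}$. Since $\rho\ge\ell$ and $\varepsilon\sqrt N=\ell^s/L$, the product rule shows that, very likely,

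$$\sup_x\|D^kh(x)\|\le C\ell^{s-k}/\sqrt L\qquad(0\le k\le s).\tag{4}$$

Call $h$ *tame* if (4) holds. A tame $h$ satisfies the bounds of the theorem, and it is $\beta$-Lipschitz with $\beta=C/\sqrt{NL}$.

### B.2 One run

Let $\sigma=1/(\sqrt2N)$. The vectors $p_t=(z_{t,1}+z_{t,2})/\sqrt2$ and $v_t=(z_{t,1}-z_{t,2})/\sqrt2$ are independent standard Gaussians. The two individuals are $x_t\pm\sigma v_t$, with *centre* $x_t=m_t+\sigma p_t$. Dropping the time index, their fitness difference is $2\sigma X(v)$, where

$$X(v)=\langle x,v\rangle+Y(v),\qquad Y(v)=\frac{h(x+\sigma v)-h(x-\sigma v)}{2\sigma}.$$

The next mean is $x-\sigma bv$, where $b=1$ if $X>0$ and $b=-1$ otherwise.

**Lemma 5.** *Fix a tame $h$ and a centre with $|x-e_1|\le1/10$. Write $v=\zeta e_1+v^\perp$. Then:*

*(a) $c\eta\le P(|X|\le\eta)\le C\eta$ for $0<\eta\le1$;*

*(b) $P(b\ne\operatorname{sign}\langle x,v\rangle)\le C\beta$;*

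*(c) $E[b\zeta]\ge1/2$.*

*Proof.* The function $Y$ is odd and $\beta$-Lipschitz. By (G1), $E|Y(v)|$ and $E|Y(v^\perp)|$ are at most $\beta$. Given $v^\perp$, $X$ increases in $\zeta$ with slope in $[1/2,2]$, which gives the upper bound in (a). Since $E|X(v^\perp)|\le1/10+\beta$, its zero lies in $[-2,2]$ with probability at least $1/2$. This gives the lower bound.

Given $v^\perp$, let $\zeta^*$ be the zero of $\langle x,v\rangle$. The zero of $X$ is within $2(|Y(v^\perp)|+\beta|\zeta^*|)$ of $\zeta^*$. Taking expectations proves (b).

Finally, $b\zeta\ge|\zeta|-2|X-\zeta|$, so $E[b\zeta]\ge\sqrt{2/\pi}-2(1/10+\beta)\ge1/2$. ∎

Call the seed *good* if the matrix with columns $p_t,v_t$, $t<T$, has its singular values in $[\sqrt N/2,2\sqrt N]$ and its first-row entries bounded by $\sqrt L$ in absolute value. By (G2), this is very likely. For a good seed and any function:

- all centres and individuals are within $2\sqrt{T/N}\le1/10$ of $e_1$;
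- the depth of the centre changes by at most $2\sqrt L/N$ per generation. Before passing a slab, the run therefore has at least $cN\ell L^{5/2}$ centres in its middle third.

Goodness is inherited by subsets of columns. When we apply Lemma 5 at successive generations, we stop as soon as the columns revealed so far violate it, and in any case at time $T$.

### B.3 Two runs separate

**Lemma 6.** *Let $1\le q\le R$. Let $f',f''$ share their fields in the blocks before $q$ and have independent fields in the other blocks. Run the ES on both with the same seed, independent of the fields. Very likely, every individual $y'_{t,i}$ beyond block $q$, with $t<T$, satisfies $|y'_{t,i}-y''_{t,i}|^2\ge\ell^2L/2$.*

*Proof.* Very likely both perturbations are tame, and then so is their average. Let $t_1$ be the first time at which the centre of the $f'$-run has passed the first $L$ slabs of block $q$. If there is no such time before $T$, there is nothing to prove.

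*A first disagreement.* Run the ES also on $\bar f=(f'+f'')/2$. Put $\eta=1/(N\ell L)$. Call a generation of this run a *near tie in slab $j$* if its centre is in the middle third of that slab and $|\bar X|\le\eta$. By Lemma 5(a), the probability that the first $cN\ell L^{5/2}$ visits to the middle third all occur without a near tie is at most $e^{-cL^{3/2}}$. So, very likely, each of the $L$ slabs that this run passes has a near tie before it is passed.

On the population of the first near tie in slab $j$, the functions $f'$ and $f''$ give the values $\bar X+Z_j$ and $\bar X-Z_j$, where

$$Z_j=\frac\varepsilon{2\sigma}\big(\Gamma^-_j(y_1)-\Gamma^-_j(y_2)\big),\qquad\Gamma^-_j=\frac{\Gamma'_j-\Gamma''_j}2 .$$

The fields $\Gamma^-_j$ are independent of one another, of $\bar f$ and of the seed. Given $\bar f$ and a good seed, the $Z_j$ are therefore independent centred Gaussians. As $|y_1-y_2|^2\ge1/(2N)$ and $N\ell^2\ge1$,

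$$\operatorname{Var}Z_j=\frac{\varepsilon^2}{4\sigma^2}\big(1-e^{-|y_1-y_2|^2/(2\ell^2)}\big)\ge\eta^2/16 .$$

If all $L$ near ties exist, then except with probability $e^{-cL}$ some $|Z_j|$ exceeds $\eta$, and $f',f''$ rank that population differently. As long as the runs on $f'$ and $f''$ agree, they coincide with the run on $\bar f$. So, very likely, they disagree before $t_1$.

*Amplification.* Now condition on $f'$ and $f''$. Suppose the runs have made different selections in $k\ge1$ generations. The difference $\Delta$ between their centres is $2\sigma$ times a signed sum of $k$ vectors $v_u$. For a good seed,

$$|\Delta|\ge\sigma\sqrt{Nk}=\sqrt{k/(2N)},\qquad|\langle\Delta,e_1\rangle|\le2\sigma k\sqrt L.\tag{5}$$

Let $k^*=\lceil N\ell^2L\rceil$. For $k<k^*$, (5) gives $|\langle\Delta,e_1\rangle|\le2\ell L|\Delta|=o(|\Delta|)$. Both centres are within $1/10$ of $e_1$, so the angle between them is at least $c|\Delta|$.

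The signs of $\langle x',v\rangle$ and $\langle x'',v\rangle$ differ with probability equal to this angle divided by $\pi$. By Lemma 5(b), the next selections thus differ with conditional probability at least $c\sqrt{k/N}-C\beta\ge c'\sqrt{k/N}$.

From any state with $k\ge1$, the expected time to reach $k^*$ or to stop is therefore at most $C\sum_{k\le k^*}\sqrt{N/k}\le CN\ell\sqrt L$. Apply Markov's inequality on $L$ successive time intervals. Except with probability $2^{-L}$, this happens within $CN\ell L^{3/2}$ generations of the first disagreement.

If $y'_{t,i}$ is beyond block $q$, the run has crossed a further slab since $t_1$, so $t-t_1\ge cN\ell L^{5/2}$. Hence $k\ge k^*$ at time $t$. Since $y'_{t,i}-y''_{t,i}=\Delta$, (5) concludes the proof. ∎

### B.4 The simulator gains at most one block per round

Strengthen the simulator by letting a query at $x$ reveal every $\Gamma_j(x)$. Let $\Pi_q$ be the orthogonal projection on the span of the $\Phi_x$ queried in the first $q$ rounds. For $q\le R$, its rank is at most $\Lambda$.

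Orthonormalize these vectors in the order of the queries. Each basis vector is determined by the seed, the simulator's randomness and the earlier answers. By induction, the coordinates of the $\gamma_j$ along the basis are independent standard Gaussians. Moreover, given the answers, the components orthogonal to the span remain independent standard Gaussians.

Let $\tilde\gamma_j$ be independent copies of the $\gamma_j$. Each of the following events has probability $1-o(1)$.

- **(E1)** $|\Pi_R(\tilde\gamma_j-\gamma_j)|\le\Lambda^2$ for all $j$. Indeed, each square has expectation at most $4\Lambda$, and there are at most $N$ slabs.
- **(E2)** $|f(y_{t,1})-f(y_{t,2})|\ge\Lambda^{-3}$ for all $t<T$. By Lemma 5(a), this fails with probability at most $CTN\Lambda^{-3}+o(1)$.
- **(E3)** All individuals with $T/2\le t<T$ are beyond block $R$. By Lemma 5(c), the depth of $m_t$ has drift at least $\sigma/2$, and its increments have variance $O(\sigma^2)$. By Doob's inequality, these individuals have depth at least $c_0/(4\sqrt2)-o(1)>c_0/6$ with probability $1-o(1)$.

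Let $\mathcal C_q$ be the event that every individual $y$ of the first $T$ generations which is beyond block $q$ satisfies $|\Pi_q\Phi_y|\le\Lambda^{-5}$. The event $\mathcal C_0$ always holds, since $\Pi_0=0$.

For $1\le q\le R$, define a hybrid function $f^q$ by replacing $\gamma_j$, in block $q$ and all later blocks, with

$$\gamma_j+\Pi_{q-1}(\tilde\gamma_j-\gamma_j).$$

On $\mathcal C_{q-1}$ and (E1), we have $|f^q-f|\le\varepsilon\Lambda^{-3}$ at every individual of the true run. Indeed, at most one slab contributes at each point, and the two functions agree at points which are not beyond block $q-1$. If (E2) also holds, the runs on $f^q$ and $f$ therefore coincide.

Let $\mathcal G$ be generated by the seed, the simulator's randomness, the fields of the blocks before $q$, and the answers of the first $q-1$ rounds. Then $\Pi_q$ is $\mathcal G$-measurable. The replaced sequences are standard Gaussian and independent of $\mathcal G$, because exactly their observed components have been redrawn. Two copies of $f^q$ which are conditionally independent given $\mathcal G$ thus have, together with the seed, the joint law of Lemma 6.

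Fix $t$ and $i$, and let $y$ be the corresponding individual of the run on $f^q$. Put $F=\Phi_y$ if $y$ is beyond block $q$, and $F=0$ otherwise. Let $\Sigma=E[F\otimes F\mid\mathcal G]$, and let $F',F''$ be conditionally independent copies of $F$. The Cauchy–Schwarz inequality for the Hilbert–Schmidt norm and Lemma 6 give

$$E|\Pi_qF|^2=E\operatorname{tr}(\Pi_q\Sigma)\le\sqrt\Lambda\,\big(E\|\Sigma\|_{HS}^2\big)^{1/2}=\sqrt\Lambda\,\big(E\langle F',F''\rangle^2\big)^{1/2}\le\sqrt\Lambda\,e^{-cL}.$$

Apply Markov's inequality and sum over $t$, $i$ and $q$. The probability that (E1) and (E2) hold and that, for some $q\le R$, $\mathcal C_{q-1}$ holds while $\mathcal C_q$ fails, is at most

$$2TR\,\Lambda^{10}\sqrt\Lambda\,e^{-cL}\le\Lambda^{13}e^{-cL}.$$

This is $o(1)$ when $C_0$ is large.

Hence, with probability $1-o(1)$, $h$ is tame and both $\mathcal C_R$ and (E3) hold. A point $y$ evaluated in the first $R$ rounds has $|\Pi_R\Phi_y|=1$. So no individual with $T/2\le t<T$ has been evaluated. Averaging over the fields yields a fixed tame $h$ for which this holds with probability at least $9/10$. ∎
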